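# Accuracy Thresholds for Off-Policy TD Learning with Markovian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the accuracies at which importance-weighted temporal-difference (TD) learning along one trajectory is minimax optimal. Let $H$ be the effective horizon and $\varrho$ the importance-ratio bound. Let $\mu_{\min}$ and $\mathfrak h_\star$ be the smallest stationary probability and the largest reverse hitting time of the behavior chain. Peng (2026a) proved that TD learning attains the minimax transition count $\widetilde O(\varrho H^3/(\mu_{\min}\varepsilon^2)+\mathfrak h_\star)$ for $\varepsilon\le1$, although values range over $[0,H]$.

We show that this restriction is necessary. On one model with logarithmically many states, every deterministic step-size sequence needs $\widetilde\Omega(\varrho H^3/(\mu_{\min}\varepsilon))$ transitions, even with iterate averaging and data dropping. If each state has its own nonincreasing schedule, we prove that the worst-case count is
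$$
\widetilde\Theta\left(\frac{\varrho H^3}{\mu_{\min}\varepsilon^2}+\frac{\varrho H^{5/2}}{\mu_{\min}\varepsilon}+\mathfrak h_\star\right).
$$
Optimality then extends to $\varepsilon\asymp\sqrt H$ and no further. For fixed $\varrho$, this second obstruction occurs with bounded mixing time. The lower bounds follow a reverse-time particle without any small-step expansion. The upper bound rests on a compensation inequality for truncated commute times that holds for all finite irreducible chains.

## 1. Introduction

TD learning evaluates a policy by moving the estimate at the current state toward a target built from the estimate at the next state. Along a trajectory, that second estimate is correlated with the route by which the next state is reached. We ask how many transitions this correlation costs.

For off-policy tabular TD learning with a $\log(t)/t$ schedule, Peng (2026a, Theorem 3.4) proved the high-probability bound
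$$
\|V_T-V^\pi\|_\infty=\widetilde O\left(\sqrt{\frac{\varrho H^3}{\mu_{\min}T}}+\frac{\varrho H^3}{\mu_{\min}T}\right)\tag{1}
$$
after a transient of $\widetilde O(\varrho H^2/\mu_{\min}+\mathfrak h_\star)$ transitions. The first term is the minimax rate. The second comes from a worst-case estimate of a Poisson correction, and it dominates whenever the error exceeds one.

An error of one is a relative error of $1/H$. At a fixed relative accuracy, (1) asks for about $\varrho H^2/\mu_{\min}$ transitions, whereas about $\varrho H/\mu_{\min}$ suffice for a model-based estimator. One might expect a sharper analysis or a better schedule to close this gap.

We prove that neither can do so while all states share the schedule. Separate schedules recover a factor $\sqrt H$, and no more. Table 1 gives the resulting hierarchy.

**Table 1.** Worst-case transition counts, up to logarithms and the additive hitting-time term. Corollary 3.4 gives the parameter ranges.

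| Procedures | Transition count | At $\varepsilon\asymp H$ | New here |
|---|---|---|---|
| All estimators | $\frac{\varrho H^3}{\mu_{\min}\varepsilon^2}$ | $\frac{\varrho H}{\mu_{\min}}$ | follows from known results |
| TD, statewise schedules | $\frac{\varrho H^3}{\mu_{\min}\varepsilon^2}+\frac{\varrho H^{5/2}}{\mu_{\min}\varepsilon}$ | $\frac{\varrho H^{3/2}}{\mu_{\min}}$ | both bounds |
| TD, common schedule | $\frac{\varrho H^3}{\mu_{\min}\varepsilon^2}+\frac{\varrho H^3}{\mu_{\min}\varepsilon}$ | $\frac{\varrho H^2}{\mu_{\min}}$ | lower bound |

### 1.1 Related work

**Hitting-time guarantees.** The closest work is Peng (2026a). We use its auxiliary particle, its anchored Poisson equation and its route from expected energy to concentration. Its lower bounds apply to all estimators, so they cannot detect the second term of (1). Peng (2026b) treats Q-learning for $\varepsilon\le1$. Kaya and Hashemi (2026) prove minimax hitting-time rates for categorical TD learning, also over a restricted accuracy range.

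**Markovian bias.** Huo, Chen and Xie (2022) show that Markov data give linear stochastic approximation a bias proportional to a small constant step size. Liu (2026) proves that such a bias limits Gaussian approximation under polynomial step sizes. These results fix the model and let the step size vanish. We identify the worst-case dependence on the horizon at finite times, uniformly over schedules.

**Limits of particular algorithms.** Li et al. (2024a) prove that Q-learning loses a factor $H$ through its maximization step. Our recursion is linear, and its loss comes from temporal dependence. Khamaru et al. (2021) study the instance optimality of TD learning with independent samples. Chen and Nanda (2025) show that local step sizes are needed in average-reward Q-learning, where a common step changes the limiting equation. In our setting both kinds of schedule can converge to $V^\pi$.

**Commute times.** Foster's theorem (1949) bounds the average effective resistance of the edges of a network. Doyle and Steiner (2011) develop the geometry of commute times without reversibility. Section 4 proves a local inequality of Foster type, modeled on the hitting-cost compensation of Peng (2026a).

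### 1.2 Contributions

1. We show that the second term of (1) is sharp up to logarithms for every deterministic common schedule.
2. We determine the worst-case complexity of statewise nonincreasing schedules. They improve polynomially on common schedules but remain polynomially suboptimal.
3. We prove a truncated commute-time compensation inequality, which keeps the hitting-time cost additive at the larger step sizes needed here.

### 1.3 Organization

Sections 2 and 3 contain the model and the results. Sections 4 and 5 prove the upper bound, and Section 6 proves the lower bounds. The appendix derives Table 1.

## 2. Problem Formulation

### 2.1 Model and step sizes

A behavior policy $b$ generates $(S_t,A_t,R_t)_{t\ge0}$ in a finite Markov decision process with $d\ge2$ states and rewards in $[0,1]$. The target policy $\pi$ is covered by $b$, and $W_t=\pi(A_t\mid S_t)/b(A_t\mid S_t)\le\varrho$.

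Write $P$ and $Q$ for the behavior and target state kernels, so $Q\le\varrho P$ entrywise. We assume that $P$ is irreducible, with stationary law $\mu$. The discount factor is $\gamma=1-1/H$, and $V^\pi\in[0,H]^d$ is the target value.

Given $V_0\in[0,H]^d$ and deterministic steps $\eta_t(s)\in[0,1/\varrho]$, TD learning performs
$$
V_{t+1}=V_t+\eta_t(S_t)W_t\,\mathbf e_{S_t}\bigl(R_t+\gamma V_t(S_{t+1})-V_t(S_t)\bigr).
$$
The iterates stay in $[0,H]^d$. We consider two families of schedules.

- A *common* schedule has $\eta_t(s)=\eta_t$. It need not be monotone and may contain zeros, so it includes data dropping as in Samsonov et al. (2024).
- A *statewise* schedule is any schedule with $t\mapsto\eta_t(s)$ nonincreasing for each $s$.

Put $\Delta_t=V_t-V^\pi$ and $\zeta_t=R_t+\gamma V^\pi(S_{t+1})-V^\pi(S_t)$. Define $\Phi_{T,T}=I$ and
$$
\Phi_{T,t}=\Phi_{T,t+1}\bigl[I+\eta_t(S_t)W_t\,\mathbf e_{S_t}(\gamma\mathbf e_{S_{t+1}}-\mathbf e_{S_t})^\top\bigr].\tag{2}
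$$
These matrices are nonnegative and substochastic, and
$$
\Delta_T=\Phi_{T,0}\Delta_0+\sum_{t<T}\eta_t(S_t)W_t\,\Phi_{T,t+1}\mathbf e_{S_t}\zeta_t.\tag{3}
$$

### 2.2 Reverse chain and commute times

Let $P^\star(x,y)=\mu(y)P(y,x)/\mu(x)$. Write $h(x,y)$ and $h^\star(x,y)$ for the mean hitting times of $y$ from $x$ under $P$ and $P^\star$, with value zero when $x=y$. Set $\mathfrak h_\star=\max_{x,y}h^\star(x,y)$. The action and reward of a transition are its *mark*. We use four known facts.

**(F1)** A stationary trajectory read backward is Markov with kernel $P^\star$. Given each edge, its mark has the forward conditional law (Peng, 2026a, Lemma A.1).

**(F2)** Start the reverse chain at $i$. The marked edge that completes its first return to $i$ has the law of a forward marked transition from $i$. Both chains have mean return time $1/\mu(i)$ (Peng, 2026a, Lemma 6.1 and the display after it). Hence $(I-P)h(\cdot,i)=\mathbf 1-\mathbf e_i/\mu(i)$, and likewise for $P^\star,h^\star$.

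**(F3)** There is a function $\mathsf a$ with $h^\star(x,y)=h(y,x)+\mathsf a(y)-\mathsf a(x)$ (Beveridge and Lovász, 2010; Peng, 2026a, Lemma 6.2). The two chains therefore share the commute-time metric
$$
\kappa(x,y)=h(x,y)+h(y,x)\le2\mathfrak h_\star.
$$

**(F4)** Started at $x\ne y$, either chain reaches $y$ before returning to $x$ with probability $1/(\mu(x)\kappa(x,y))$ (Aldous and Fill, 2002, Corollary 2.8).

## 3. Main Results

In both lower bounds, $S_0\sim\mu$ and $V_0=0$. The model does not depend on the schedule, so the schedule may be tuned with full knowledge of the model.

### 3.1 Common step sizes

**Theorem 3.1 (Lower bound for common schedules).** Let $H\ge2$, $\varrho\ge2$, $0<\varepsilon\le H/4$ and $0<p\le\varepsilon/(6\varrho H^2)$. There is a two-action model with
$$
d\le3+\log_\varrho(1/p),\qquad p\le\mu_{\min}\le6p,\qquad\mathfrak h_\star\le2/p,
$$
and a state $s$, such that every common schedule satisfies
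$$
V^\pi(s)-\mathbb EV_T(s)>\varepsilon\qquad\text{for all }\ 0\le T\le2^{-15}\frac{\varrho H^3}{d^2p\,\varepsilon}.
$$

### 3.2 Statewise step sizes

**Theorem 3.2 (Lower bound for statewise schedules).** Let $H\ge2^{15}$, $\varrho\ge4$ and $0<p\le1/(100\sqrt H)$. There is a two-action model with $p\le\mu_{\min}\le8p$, $\mathfrak h_\star\le\varrho/p$ and total-variation mixing time at most $2\varrho$, and a state $s$, such that every statewise schedule satisfies
$$
V^\pi(s)-\mathbb EV_T(s)\ge2^{-27}\min\left\{H,\frac{\varrho H^{5/2}}{pT}\right\}\qquad\text{for all }T\ge0.
$$

In each theorem the bias has the same sign at all the stated times. The bounds therefore hold for every deterministic convex combination of $V_0,\dots,V_T$. They also constrain high-probability guarantees, since a bias of $2\varepsilon$ forces an error above $\varepsilon$ with probability at least $\varepsilon/H$.

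Both effects require dependent data. With independent transitions drawn from $\mu$ and the step $1/\varrho$, the mean error contracts by $1-\mu_{\min}/(\varrho H)$ per sample.

The second lower bound is attained by constant steps inversely proportional to $\mu$.

**Theorem 3.3 (Balanced step sizes).** Let $\ell\ge3\log(ed(1+2\mathfrak h_\star))$ and $\lambda>0$. Suppose $\eta_t(s)=\eta(s)$, where
$$
\frac\lambda4\le\eta(s)\mu(s)\le\lambda\quad\text{for all }s,\qquad \alpha:=\frac{\varrho\lambda}{\mu_{\min}}\le\frac1{3\ell\sqrt H}.
$$
For $0<\delta<1$, put $L=\log(16d/(\delta\mu_{\min}))$ and $b_{\rm blk}=\lceil18(H/\lambda+\ell\mathfrak h_\star)\rceil$. For every initial law and every fixed $T$, with probability at least $1-\delta$,
$$
\|V_T-V^\pi\|_\infty\le8LH\sqrt\alpha+17\ell L\alpha H^{3/2}+\frac{2dH}{\delta\mu_{\min}}2^{-\lfloor T/b_{\rm blk}\rfloor}.\tag{4}
$$
Consequently, for every $0<\varepsilon\le H$, a sufficient transition count is
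$$
\widetilde O\left(\frac{\varrho H^3}{\mu_{\min}\varepsilon^2}+\frac{\varrho H^{5/2}}{\mu_{\min}\varepsilon}+\mathfrak h_\star\right).
$$

Only factor-two estimates of $\mu$ are needed. The empirical frequencies from $n$ preliminary transitions provide them with probability at least $1-4de^{-n/(96(1+\mathfrak h_\star))}$ (Peng, 2026a, Lemma F.2).

### 3.3 The three worst-case rates

Consider all models with horizon $H$, ratio bound $\varrho$, $\mu_{\min}\ge p$ and $\mathfrak h_\star\le\mathsf h$, under any initial law. Let $T_{\rm all}$ be the least number of transitions with which some estimator has expected sup-norm error at most $\varepsilon$ throughout this class.

Define $T_{\rm state}$ and $T_{\rm com}$ in the same way for deterministic convex combinations of zero-initialized TD iterates, with statewise and common schedules respectively. All procedures may know the class parameters and $\mu$.

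**Corollary 3.4.** Let $H\ge2^{15}$, $\varrho\ge4$, $0<p\le1/(6\varrho H^2)$, $\mathsf h\ge\varrho/p$ and $0<\varepsilon\le2^{-28}H$. With $N_\star=\varrho H^3/(p\varepsilon^2)+\mathsf h$,
$$
T_{\rm all}=\widetilde\Theta(N_\star),\qquad
T_{\rm state}=\widetilde\Theta\left(N_\star+\frac{\varrho H^{5/2}}{p\varepsilon}\right),\qquad
T_{\rm com}=\widetilde\Theta\left(N_\star+\frac{\varrho H^3}{p\varepsilon}\right).
$$

## 4. Compensation for Commute Times

The bias created on an edge will be controlled by the commute time between its endpoints. We show that these commute times are comparable to return times on average, up to a potential difference.

Define the Gromov product
$$
(x|z)_y=\tfrac12\bigl[\kappa(x,y)+\kappa(y,z)-\kappa(x,z)\bigr]\in[0,\kappa(x,y)].
$$

**Lemma 4.1 (One-step bound).** For all states $y,z$,
$$
\sum_xP(y,x)(x|z)_y\le\frac{1+\log(1+2\mathfrak h_\star)}{\mu(y)}.
$$

*Proof.* The left side vanishes if $z=y$, so assume $z\ne y$. Put $\varphi(x)=h(x,y)+h(y,z)-h(x,z)$, and define $\varphi^\star$ likewise from $h^\star$. Both functions are nonnegative and vanish at $y$. By (F3), $\varphi(x)+\varphi^\star(x)=2(x|z)_y$. By (F2),
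$$
(I-P)\varphi=(I-P^\star)\varphi^\star=\mathbf e_z/\mu(z)-\mathbf e_y/\mu(y).
$$
In particular, $P\varphi(y)=1/\mu(y)$.

It remains to average the reverse quantity $\varphi^\star$ over a forward step. Let $\Psi(t)=(1+t)\log(1+t)-t$ and
$$
D(s,t)=\Psi(s)-\Psi(t)-\Psi'(t)(s-t)\ge0.
$$
Stationarity gives
$$
\sum_{x,x'}\mu(x)P^\star(x,x')D(\varphi^\star(x'),\varphi^\star(x))
=\sum_x\mu(x)\Psi'(\varphi^\star(x))\,(I-P^\star)\varphi^\star(x)
=\log(1+\kappa(y,z)).
$$
Keep only the terms with $x'=y$, whose weights are $\mu(y)P(y,x)$. Since $D(0,t)=t-\log(1+t)\ge(t-1)/2$, we obtain
$$
P\varphi^\star(y)\le1+2\log(1+2\mathfrak h_\star)/\mu(y).
$$
Averaging the two estimates proves the lemma. ∎

For $B>0$, write $\kappa_B=\min\{\kappa,B\}$. The potential in the next result has size about $B$, however large $\mathfrak h_\star$ is.

**Proposition 4.2 (Truncated compensation).** Let $\ell$ be as in Theorem 3.3. For every $B>0$, there are functions $\psi(y)$ and $\Gamma(y,x)$ with values in $[0,\ell B]$ such that, for all $x,y$,
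$$
\kappa_B(x,y)\le\Gamma(y,x)+\psi(y)-\psi(x),\qquad\sum_xP(y,x)\Gamma(y,x)\le\frac\ell{\mu(y)}.
$$

*Proof.* Fix a state $o$ and define
$$
Z(y)=\sum_ze^{-(z|o)_y/B},\qquad\nu_y(z)=\frac{e^{-(z|o)_y/B}}{Z(y)},\qquad\psi=2B\log Z.
$$
The term $z=y$ equals one, so $1\le Z\le d$. Expanding the products gives
$$
(z|o)_x-(z|o)_y=\kappa(x,y)-(x|z)_y-(x|o)_y.
$$
With $s_z=[\kappa(x,y)-(x|z)_y]/B\ge0$, it follows that
$$
\frac{Z(x)}{Z(y)}=e^{(x|o)_y/B}\sum_z\nu_y(z)e^{-s_z}.
$$
Now use $e^{-s}\le1-\frac12\min\{s,1\}$, $\log t\le t-1$ and $B\min\{s_z,1\}\ge\kappa_B(x,y)-(x|z)_y$. These yield
$$
\kappa_B(x,y)+\psi(x)-\psi(y)\le2(x|o)_y+\sum_z\nu_y(z)(x|z)_y.
$$
Let $\Gamma(y,x)$ be the positive part of the left side. It is at most $B(1+2\log d)\le\ell B$. The right side is nonnegative and $\nu_y$ does not depend on $x$, so Lemma 4.1 bounds the mean of $\Gamma(y,\cdot)$ by $\ell/\mu(y)$. ∎

## 5. Reverse-Time Analysis of Balanced Step Sizes

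Assume the hypotheses of Theorem 3.3, and put $B_0=\varrho H/\mu_{\min}$. Then
$$
\varrho\eta(s)\le\alpha,\qquad\varrho\eta(s)^2\mu(s)B_0\le\alpha^2H,\qquad\alpha\ell\le\tfrac13,\qquad\ell\ge3.\tag{5}
$$

### 5.1 Transport and the anchored correction

Run the marked reverse chain $(X_n)$ from any state. Start a vector $p_0\ge0$ of total mass at most one. Sums below run over $n<N$ for an arbitrary fixed $N$. In each summand, $x=X_n$, $y=X_{n+1}$, and $w,\zeta$ are the weight and residual of the forward edge $y\to x$. Define
$$
f_n=\eta(y)wp_n(y),\qquad p_{n+1}=p_n+f_n(\gamma\mathbf e_x-\mathbf e_y),\qquad q_n=\|p_n\|_1.
$$
The vectors remain nonnegative and $q_n$ is nonincreasing. For every function $\psi$ on the states,
$$
\sum f_n\bigl(\psi(y)-\gamma\psi(x)\bigr)=(p_0-p_N)^\top\psi,\qquad\text{and hence}\qquad\sum f_n\le Hq_0.\tag{6}
$$

For a bounded function $g$ of a marked edge, let $\overline g(s)$ be its behavior mean given source $s$. Put
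$$
Y(g)=\sum\eta(y)p_n(y)g.
$$
For a stationary trajectory, take $X_n=S_{T-n}$, $p_0=\mathbf e_j$ and $N=T$. Then (3) reads $\Delta_T(j)=p_T^\top\Delta_0+Y(w\zeta)$.

Suppose that $\overline g=0$. Let $U_i(z)$ be the mean of $g$ on the edge by which the reverse chain from $z$ first enters $i$ at a positive time. By (F2), $U_i(i)=0$. First-step analysis shows that
$$
m_{n+1}(i)=\mathbf 1_{\{y=i\}}g-U_i(x)+U_i(y)
$$
has conditional mean zero. Define the martingale $M(g)=\sum_n\sum_i\eta(i)p_n(i)m_{n+1}(i)$, and put $G_n=\sum_i\eta(i)p_n(i)U_i(X_n)$.

Identity (7) below adapts Peng (2026a, Lemma 5.3), where $U$ is bounded by the range of $g$. Our improvement comes from (8).

**Lemma 5.1 (Correction bounded by commute times).** If $\overline g=0$, then
$$
Y(g)=M(g)+G_0-G_N+\gamma\sum f_n\eta(x)U_x(y).\tag{7}
$$
Moreover, $|U_x(y)|\le\|g\|_\infty$ and
$$
U_x(y)\le\mu(x)\kappa(x,y)\,\overline{g_+}(x),\qquad U_x(y)^2\le\mu(x)\kappa(x,y)\,\overline{g^2}(x).\tag{8}
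$$

*Proof.* Since $U_y(y)=0$,
$$
G_{n+1}-G_n=\sum_i\eta(i)p_n(i)\bigl(U_i(y)-U_i(x)\bigr)+\gamma f_n\eta(x)U_x(y).
$$
Summing gives (7).

The bounds (8) are trivial for $y=x$. For $y\ne x$ and a nonnegative edge function $g'$, let $J(y)$ be the mean of $g'$ on the first reverse entrance to $x$ from $y$. Restrict a reverse return excursion from $x$ to the event that it visits $y$. By (F2), (F4) and the strong Markov property,
$$
\overline{g'}(x)\ge\frac{J(y)}{\mu(x)\kappa(x,y)}.
$$
Take $g'=g_+$ for the first bound. Take $g'=g^2$ and use Jensen's inequality for the second. ∎

**Lemma 5.2 (Commute-time budget).** For $B>0$, let $\mathcal K_B=\sum f_n\kappa_B(x,y)$. Then
$$
\mathbb E\mathcal K_B\le2\ell(B+B_0)q_0.
$$

*Proof.* Take $\Gamma,\psi$ from Proposition 4.2, and put $\Gamma_Q(y)=\sum_xQ(y,x)\Gamma(y,x)\le\varrho\ell/\mu(y)$. The function $g=w(\Gamma(y,x)-\Gamma_Q(y))$ satisfies $\overline g=0$, $|g|\le\varrho\ell B$ and $\overline{g_+}\le\Gamma_Q$. Since $\psi\ge0$, (6) gives
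$$
\mathcal K_B\le\ell(B+B_0)q_0+Y(g).
$$
By Lemma 5.1, $\eta(x)U_x(y)\le\alpha\ell\kappa_B(x,y)$ and $|G_n|\le\alpha\ell Bq_0$. Hence (5) and (7) imply
$$
\mathbb EY(g)\le\tfrac23Bq_0+\tfrac13\mathbb E\mathcal K_B.
$$
Rearranging proves the claim. ∎

### 5.2 A self-bounding energy estimate

Write $\mathcal Lv=v-\gamma Qv$ and $\mathcal V=\{v\in[0,1]^d:\mathcal Lv\ge0\}$. For $v\in\mathcal V$, put $\mathcal A_v=\sum f_n\mathcal Lv(y)$. Also put $\mathcal K=\mathcal K_{B_0}/B_0$, so that $\mathbb E\mathcal K\le4\ell$.

Call an edge function $g$ *controlled by* $v$ if
$$
\overline g=0,\qquad|g|\le\varrho,\qquad\overline{g^2}\le\varrho\,\mathcal Lv.
$$
For such $g$, (5) and Lemma 5.1 bound $\eta(x)|U_x(y)|$ by both $\alpha$ and $\alpha\sqrt{H\,\mathcal Lv(x)\kappa(x,y)/B_0}$. Use the first bound when $\kappa(x,y)>B_0$ and the second otherwise. By (6), $\gamma\sum f_n\mathcal Lv(x)\le\mathcal A_v+1$. Thus (7) and Cauchy–Schwarz give, pathwise,
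$$
|Y(g)-M(g)|\le\alpha(2+\mathcal K)+\alpha\sqrt{H\mathcal K(\mathcal A_v+1)}.\tag{9}
$$

The next proof uses a closed form of the higher-order variance recursion of Lattimore and Hutter (2012).

**Lemma 5.3 (Uniform energy bound).** For every $v\in\mathcal V$, we have $\mathbb E\mathcal A_v\le6$. Every $g$ controlled by $v$ satisfies $|\mathbb EY(g)|\le5$.

*Proof.* Let $A=\sup_{v\in\mathcal V}\mathbb E\mathcal A_v$, which is at most $H$. We have $\alpha(2+4\ell)\le2$ and $4\ell\alpha^2H\le1$. Taking expectations in (9) therefore gives
$$
|\mathbb EY(g)|\le2+\sqrt{A+1}
$$
for every controlled $g$.

Fix $v\in\mathcal V$ and take $g=\gamma w(v(x)-Qv(y))$. By (6), $\mathcal A_v\le1+Y(g)$. Furthermore,
$$
0\le\overline{g^2}/\varrho\le\gamma Q(v^2)-(\gamma Qv)^2=-\mathcal L(v^2)+(v+\gamma Qv)\mathcal Lv\le\mathcal L(2v-v^2).
$$
So $2v-v^2$ belongs to $\mathcal V$ and controls $g$. It follows that $A\le3+\sqrt{A+1}$, whence $A\le6$. Finally, $2+\sqrt7\le5$. ∎

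**Lemma 5.4 (Predictable variation).** The function $g_\star=w\zeta/H$ is controlled by some $v_\star\in\mathcal V$, and $\mathbb E\langle M(g_\star)\rangle\le12\alpha$.

*Proof.* Let $\sigma^2=\overline{w\zeta^2}$. The variance $u$ of the target return satisfies $0\le u\le H^2/4$ and $u=\sigma^2+\gamma^2Qu$ (Sobel, 1982; Peng, 2026a, Lemma 5.5). Therefore
$$
(I-\gamma Q)^{-1}\sigma^2=u+\gamma(1-\gamma)(I-\gamma Q)^{-1}Qu\le H^2/2.
$$
Set $v_\star=H^{-2}(I-\gamma Q)^{-1}\sigma^2\in\mathcal V$. Since $|\zeta|\le H$, it controls both $g_\star$ and $w(\zeta^2/H^2-\mathcal Lv_\star(y))$. Lemma 5.3 then gives
$$
\mathbb E\sum f_n\zeta^2/H^2\le6+5=11.
$$

Now take $U$ and $m$ for $g_\star$. Expanding the square and using $U_i(i)=0$, as in Peng (2026a, Lemma 5.7), gives
$$
\mathbb E[m_{n+1}(i)^2\mid x]=\mathbb E\bigl[\mathbf 1_{\{y=i\}}g_\star^2+U_i(y)^2-U_i(x)^2\mid x\bigr].
$$
Let $F_n=\sum_i\eta(i)^2p_n(i)U_i(X_n)^2\in[0,\alpha^2]$. Its increment is at least $\sum_i\eta(i)^2p_n(i)(U_i(y)^2-U_i(x)^2)$. Cauchy–Schwarz with the weights $p_n$ now yields
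$$
\mathbb E\langle M(g_\star)\rangle\le\mathbb E\sum\eta(y)^2p_n(y)g_\star^2+\alpha^2\le11\alpha+\alpha^2\le12\alpha.\qquad∎
$$

### 5.3 Decay of the initial error

**Lemma 5.5 (Mass decay).** For every $T$, we have $\mathbb Eq_T\le2^{-\lfloor T/b_{\rm blk}\rfloor}$.

*Proof.* We use a variant of the potential in Peng (2026a, Lemma E.2). Let
$$
\phi_i(z)=h^\star(z,i)-\mathbf 1_{\{z\ne i\}}/\mu(i).
$$
Then $\phi_i(i)=0$, $-1/\mu_{\min}\le\phi_i\le\mathfrak h_\star$ and $\phi_x(y)\le\kappa(x,y)$. By (F2), $(I-P^\star)\phi_i=1-P^\star(\cdot,i)/\mu(i)$. Summing the expected increments of $Z_n=\sum_ip_n(i)\phi_i(X_n)$ gives
$$
\mathbb E\sum q_n=Z_0-\mathbb EZ_N+\mathbb E\sum\frac{p_n(y)}{\mu(y)}+\gamma\,\mathbb E\sum f_n\phi_x(y).
$$
The boundary term is at most $(\mathfrak h_\star+1/\mu_{\min})q_0$. By Lemma 5.2 with $B=2\mathfrak h_\star$, the last term is at most $2\ell(2\mathfrak h_\star+B_0)q_0$.

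For the remaining sum, (7) gives $|\mathbb EY(1-w)|\le\alpha(2+H)q_0\le Hq_0$. Hence
$$
\mathbb E\sum\frac{p_n(y)}{\mu(y)}\le\frac4\lambda\,\mathbb E\Bigl[\sum f_n+Y(1-w)\Bigr]\le\frac{8H}\lambda q_0.
$$
Since $1/\mu_{\min}+2\ell B_0\le3\ell B_0\le H/\lambda$, we obtain $\mathbb E\sum q_n\le b_{\rm blk}q_0/2$. Take $N=b_{\rm blk}$. Monotonicity of $q_n$ gives $\mathbb Eq_{b_{\rm blk}}\le q_0/2$ from every initial pair. Iterate using the Markov property. ∎

### 5.4 Proof of Theorem 3.3

We use two concentration inequalities (Peng, 2026a, Lemmas B.1 and B.2; the second is due to Freedman, 1975).

- If a nonnegative additive functional of a time-homogeneous Markov process has mean at most $K$ from every state and over every horizon, then it exceeds $2KL$ with probability at most $2e^{-L}$.
- For a martingale $M$ with increments bounded by $c$, the event $\{|M|>\sqrt{2vL}+2cL/3,\ \langle M\rangle\le v\}$ has probability at most $2e^{-L}$.

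Start in stationarity and fix a terminal coordinate. The preceding expectation bounds hold for every $N$ and every initial pair $(p_0,X_0)$.

The variation $\langle M(g_\star)\rangle$ is an additive functional of $(p_n,X_n)$. So are $\mathcal K$ and $\mathcal A_{v_\star}$ once the next marked edge is adjoined to the state. This adjunction raises their mean bounds by at most one, because each summand is at most one. Outside an event of probability $6e^{-L}$, therefore,
$$
\mathcal K\le9\ell L,\qquad\mathcal A_{v_\star}+1\le15L,\qquad\langle M(g_\star)\rangle\le24\alpha L.
$$
The martingale increments are at most $2\alpha\le2/9$. Outside a further event of probability $2e^{-L}$, we have $|M(g_\star)|\le8L\sqrt\alpha$. Then (9) gives
$$
|Y(w\zeta)|\le8LH\sqrt\alpha+17\ell L\alpha H^{3/2}.
$$

Changing the initial law multiplies probabilities by at most $1/\mu_{\min}$. After a union bound over coordinates, the failure probability is at most $8de^{-L}/\mu_{\min}=\delta/2$.

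Lemma 5.5, Markov's inequality and the same two steps bound $H\|\Phi_{T,0}\|_{\infty\to\infty}$ by the last term of (4), with failure probability at most $\delta/2$. This proves (4).

For the transition count, choose
$$
\alpha=\min\left\{\frac{\varepsilon^2}{(32LH)^2},\ \frac\varepsilon{68\ell LH^{3/2}}\right\}.
$$
This choice is admissible because $\varepsilon\le H$, and it makes each of the first two terms of (4) at most $\varepsilon/4$. The third is at most $\varepsilon/2$ once $T\ge b_{\rm blk}\lceil\log_2(4dH/(\delta\varepsilon\mu_{\min}))\rceil$. Substituting $H/\lambda=\varrho H/(\alpha\mu_{\min})$ completes the proof. ∎

## 6. Lower Bounds over Step-Size Schedules

### 6.1 Conventions and the particle

Each construction specifies kernels with $P\ge Q/\varrho$. To realize them, give action 1 the kernel $Q$ and action 0 the kernel $(P-Q/\varrho)/(1-1/\varrho)$. The target always takes action 1, and the behavior policy takes it with probability $1/\varrho$. Thus $W_t=\varrho\mathbf 1_{\{A_t=1\}}$.

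Rewards are $R_t=r(S_t)$. Replacing $(r,V_t)$ by $(1-r,H-V_t)$ preserves the recursion. We may therefore take $V_0=H\mathbf 1$ and bound $\mathbb E\Delta_T(s)$ from below.

We use the particle of Peng (2026a). It starts at a state $j$ and reads the edges $t=T-1,\dots,0$. If it is alive and located at $S_t$, it *departs* with probability $\eta_t(S_t)W_t$. On departing, it moves to $S_{t+1}$ and then dies with probability $1/H$. In particular, it moves only along edges of $Q$.

By (2), given the data, it is alive at $s$ just before reading edge $t$ with probability $\Phi_{T,t+1}(j,s)$. Let $\mathcal D$ be its set of departure times and $I$ its final position. Then (3) gives
$$
\mathbb E\Delta_T(j)=\mathbb E[\Delta_0(I);\text{ alive at the end}]+\mathbb E\sum_{t\in\mathcal D}\zeta_t.\tag{10}
$$

### 6.2 A rare transition: proof of Theorem 3.1

The target runs around a short cycle and rarely leaves it. The behavior chain often reaches the end of the cycle through that same rare exit. An update at the end of the cycle therefore tends to read an estimate that the rare transition has just changed.

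**The model.** Put $\sigma=6p$, so that $\varrho\sigma\le\varepsilon/H^2\le1/8$. Let $m=\lceil\log_\varrho(1/\sigma)\rceil\ge2$. The $d=m+2$ states are $x,u,v_1,\dots,v_m$, and we write $y=v_m$. Set
$$
Q(x,u)=\varrho\sigma,\qquad Q(x,v_1)=1-\varrho\sigma,\qquad Q(v_k,v_{k+1})=Q(y,x)=Q(u,u)=1\quad(k<m).
$$
For $s\ne u$, let $P(s,\cdot)=Q(s,\cdot)/\varrho+(1-1/\varrho)\mathbf e_x^\top$. Let $P(u,y)=\sigma$ and $P(u,u)=1-\sigma$. The reward is one at $u$ and zero elsewhere.

The balance equations give
$$
\frac{\mu(u)}{\mu(x)}=1,\qquad\frac{\mu(v_k)}{\mu(x)}=(1-\varrho\sigma)\varrho^{-k}+\sigma\mathbf 1_{\{k=m\}}.
$$
Since $\varrho^{-m}\le\sigma<\varrho^{1-m}$, it follows that
$$
\tfrac13\le\mu(x)\le\tfrac12,\qquad p\le\mu_{\min}\le\mu(y)\le\sigma,
$$
$$
P^\star(y,u)\ge\tfrac12,\qquad P^\star(u,x)=\sigma=1-P^\star(u,u).
$$
From $x$, the chain reaches any given other state before returning with probability at least $\sigma/2$. By (F4), $\kappa(x,s)\le1/p$ for all $s$, and so $\mathfrak h_\star\le2/p$.

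The target enters $u$ with probability at most $\varrho\sigma$ per step. Hence $V^\pi(y)\le\varrho\sigma H^2\le\varepsilon$.

**Accuracy requires many departures.** Suppose that $\mathbb E\Delta_T(y)\le\varepsilon$. Start the particle at $y$, and stop it if it is ever alive at $u$. Let $q$ be the probability that this stopped particle never dies. Since $V_t(u)=H$ for all $t$ and all other rewards vanish, $\mathbb EV_T(y)=Hq$. Thus
$$
q\le2\varepsilon/H\le1/2.
$$

Let $\mathsf N$ be the expected number of departures from $y$. The expected total number of departures is $H(1-q)$. They follow a cycle of fewer than $d$ states that begins at $y$. Also, a particle that dies has left $y$ at least once. Therefore
$$
\mathsf N\ge\max\{H/(2d),\ 1/2\}.\tag{11}
$$

Put $\alpha_t=\varrho\eta_t\in[0,1]$, with $\alpha_t=0$ for $t<0$. A departure from $y$ at time $t$ has probability at most $\eta_t\mu(y)\le\sigma\alpha_t/\varrho$. In particular, (11) and $\varrho\ge2$ imply $\sigma T\ge1$.

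**Large recent steps send the particle to $u$.** Let
$$
K=\lfloor1/(2\sigma)\rfloor\ge1/(4\sigma),\qquad\Sigma_t=\sum_{k=2}^K\alpha_{t-k}.
$$
Condition on a departure from $y$ at time $t$, which takes the particle to $x$. By (F1), the earlier states follow the reverse chain from $y$. For $2\le k\le\min\{K,t\}$, the event
$$
S_{t-k}=x,\qquad S_{t-k+1}=\dots=S_{t-1}=u
$$
has conditional probability at least $\frac12\sigma(1-\sigma)^{k-2}\ge\sigma/4$.

The edge $x\to u$ always has weight $\varrho$. On this event, the particle takes that edge and survives both departures with probability $\gamma^2\alpha_{t-k}\ge\alpha_{t-k}/4$. The resulting stopping events are disjoint over the pairs $(t,k)$. Hence
$$
q\ge\frac\sigma{16}\,\mathbb E\sum_{t\in\mathcal D:\,S_t=y}\Sigma_t.
$$
Set $z=128d\varepsilon/(\sigma H^2)\ge2$. The expected number of departures from $y$ with $\Sigma_t\ge z$ is then at most $16q/(\sigma z)\le H/(4d)$.

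**Small recent steps allow few departures.** Call $t$ *light* if $\Sigma_t<z$. In any block of $K$ consecutive times, look at the last light time. It shows that the sum of $\alpha_t$ over the light times of the block is at most $z+2\le2z$.

At most $4\sigma T+1\le5\sigma T$ blocks cover $[0,T)$. The expected number of light departures from $y$ is therefore at most $10\sigma^2zT/\varrho$. Combining the two counts with (11) gives
$$
\frac H{4d}\le\frac{10\sigma^2zT}\varrho=\frac{7680\,d\,\varepsilon pT}{\varrho H^2}.
$$
Thus $T>2^{-15}\varrho H^3/(d^2p\varepsilon)$, which proves the theorem. ∎

### 6.3 A spurious drift: proof of Theorem 3.2

Here the target is a fair random walk on about $\sqrt H$ levels. Pairs of states with identical behavior rows give the particle an upward drift that can be computed exactly.

**The model.** Let $n=\lceil\sqrt H\rceil$, so that $80np\le1$. The states are a hub $o$, two endpoints $y_{\pm n}$, and $x_i,u_i,v_i,y_i,y_i'$ for $|i|<n$. Under $Q$, the hub and the endpoints are absorbing, and
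$$
y_i\to x_i,\qquad y_i'\to x_i,\qquad x_i\to u_i\text{ or }v_i\text{ with equal probability},\qquad u_i\to y_{i+1},\qquad v_i\to y_{i-1}.
$$
Define a kernel $P_0$ as follows.

- From $u_i$, move uniformly on $\{y_{i-1},y_{i+1},y_i,o\}$.
- From $v_i$, move uniformly on $\{y_{i-1},y_{i+1},y_i'\!,o\}$.
- From $o$, move to each other state with probability $2p$, and otherwise stay.
- From every remaining state, follow $Q$ with probability $1/4$, and otherwise move to $o$.

Put $a=4/\varrho$ and $P=(1-a)I+aP_0$. Then $P\ge Q/\varrho$. Also $P(s,o)\ge1/\varrho$ for every $s$, so the mixing time is at most $2\varrho$.

For $s\ne o$, let $m(s)=\mu(s)/(2p\mu(o))$. The balance equations read
$$
m(s)=1+\sum_{s'\ne o}m(s')P_0(s',s).
$$
The function equal to 2 on all $u_i,v_i$ and to 4 elsewhere is a supersolution. The restricted kernel has row sums at most $3/4$, so $1\le m\le4$. There are fewer than $10n$ states. Hence $\mu(o)\ge1/2$ and $p\le\mu(s)\le8p$ for $s\ne o$. By (F4), $\kappa(o,s)\le1/(ap)$, and so $\mathfrak h_\star\le\varrho/p$.

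Assign level $i$ to $x_i,y_i,y_i'$, level $i+1$ to $u_i$, level $i-1$ to $v_i$, and level 0 to $o$. The endpoints have levels $\pm n$. Set
$$
r(s)=\frac{n+\operatorname{lev}(s)}{4n}\in[0,\tfrac12].
$$
Then $Qr=r$, so $V^\pi=Hr$ and $\zeta_t=\gamma H(r(S_{t+1})-r(S_t))$.

The theorem holds at $T=0$ because $\Delta_0\ge H/2$. Let $T\ge1$, and start the particle at $x_0$. Let $\mathsf D_i$ be its expected number of moves $x_i\to u_i$ minus its expected number of moves $x_i\to v_i$.

**Lemma 6.1 (Drift at each level).** For every $|i|<n$,
$$
\mathsf D_i\ge2^{-9}\,\mathbb E\sum_{t\in\mathcal D:\ S_t=y_i,\ t\ge\varrho}\varrho\,\eta_t(x_i)\ge0.
$$

*Proof.* Put $\phi_t=\Phi_{T,t}(x_0,x_i)$ and
$$
\xi_t=\sum_{k<t}\eta_k(x_i)W_k\mathbf 1_{\{S_k=x_i\}}\bigl(\mathbf 1_{\{S_{k+1}=u_i\}}-\mathbf 1_{\{S_{k+1}=v_i\}}\bigr).
$$
Since $\phi_T$ is deterministic and $\mathbb E\xi_T=0$, summation by parts gives
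$$
\mathsf D_i=\mathbb E\sum_{t<T}\phi_{t+1}(\xi_{t+1}-\xi_t)=\mathbb E\sum_{t<T}(\phi_t-\phi_{t+1})\xi_t.
$$
The difference $\phi_t-\phi_{t+1}$ depends only on the edges from time $t$ onward. By the Markov property, we may replace $\xi_t$ by $c_t(S_t)$, where $c_t(s)=\mathbb E[\xi_t\mid S_t=s]$.

The particle never visits $y_i'$, so it enters $x_i$ only from $y_i$. Thus (2) yields
$$
\mathsf D_i=\gamma\,\mathbb E\sum_{t\in\mathcal D:\,S_t=y_i}c_t(y_i)-\mathbb E\sum_{t\in\mathcal D:\,S_t=x_i}c_t(x_i).\tag{12}
$$
By stationarity,
$$
c_t(s)=\frac{\mu(x_i)}{2\mu(s)}\sum_{k=0}^{t-1}\eta_{t-1-k}(x_i)\bigl[P^k(u_i,s)-P^k(v_i,s)\bigr].
$$
The rows of $P_0$ at $u_i$ and $v_i$ differ by $\frac14(\mathbf e_{y_i}-\mathbf e_{y_i'})^\top$, and its rows at $y_i$ and $y_i'$ coincide. The binomial expansion of $P^k$ therefore gives
$$
(\mathbf e_{u_i}-\mathbf e_{v_i})^\top P^k=(1-a)^k(\mathbf e_{u_i}-\mathbf e_{v_i})^\top+\tfrac14ka(1-a)^{k-1}(\mathbf e_{y_i}-\mathbf e_{y_i'})^\top.
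$$
Hence $c_t(x_i)=0$ and $c_t(y_i)\ge0$ for all $t$.

The numbers $ka^2(1-a)^{k-1}$, $k\ge1$, form a probability distribution with mean $2/a-1<\varrho/2$. For $t\ge\varrho$, at least half of its mass lies on $k<t$. Monotonicity of the steps and $\mu(x_i)/\mu(y_i)\ge1/4$ then give
$$
c_t(y_i)\ge\frac1{32}\cdot\frac{\eta_t(x_i)}{2a}=\frac{\varrho\,\eta_t(x_i)}{256}.
$$
Substitute this into (12) and use $\gamma\ge1/2$. ∎

**Accuracy requires many departures.** Let $\mathsf D=\sum_i\mathsf D_i$ and $\mathsf e=\mathbb E\Delta_T(x_0)/H$. Let $\mathsf N$ be the expected number of departures from all the states $x_i$. By (10),
$$
\mathsf e\ge\tfrac12\,\mathbb P(\text{alive at the end})+\frac{\mathsf D}{8n}.\tag{13}
$$
We may assume that $\mathsf e\le1/36$, since otherwise the theorem holds.

The particle's level changes only at departures from the $x_i$. Because every $\mathsf D_i$ is nonnegative,
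$$
\mathbb E\operatorname{lev}(I)^2=\mathsf N+\sum_i2i\,\mathsf D_i\le\mathsf N+2n\mathsf D.
$$
So the particle reaches an endpoint with probability at most $\mathsf N/n^2+16\mathsf e$.

Until it does, every third departure, beginning with the first, is from some $x_i$. It therefore dies without reaching an endpoint with probability at most $3\mathsf N/H$. It survives to the end with probability at most $2\mathsf e$. These cases are exhaustive, so $1\le18\mathsf e+4\mathsf N/H$ and
$$
\mathsf N\ge H/8.\tag{14}
$$

**Small steps allow few departures.** Call time $t$ an *offer* if $W_t>0$ and the particle is alive at $S_t=x_i$ for some $i$. We claim that
$$
\mathbb E\,\#\{\text{offers}\}\le4(\mathsf N+1)+8pT/\varrho.\tag{15}
$$

The particle has at most $\mathsf N+1$ sojourns at the states $x_i$ in expectation. First count the offers that occur in a sojourn before the reverse chain visits $o$. Each is a change of state of that chain. For $s\ne o$,
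$$
P^\star(s,o)=a/m(s)\ge a/4,\qquad1-P^\star(s,s)\le a.
$$
Each change of state thus leads to $o$ with probability at least $1/4$. By the strong Markov property, a sojourn contributes at most four such offers in expectation.

Every other offer at $x_i$ lies in a reverse excursion from $o$ that begins with the particle already at $x_i$. At most $T$ excursions begin. By the occupation formula for excursions, each contains on average $\mu(x_i)/(\varrho\mu(o))\le8p/\varrho$ edges with source $x_i$ and positive weight. This proves (15).

Now set $\theta=\min\{1/8,\ \varrho H/(256pT)\}$. Call a departure from $x_i$ at time $t$ *fast* if $\varrho\eta_t(x_i)\ge\theta$. An offer produces a departure that is not fast with probability at most $\theta$. By (14) and (15), the expected number of fast departures is at least
$$
\mathsf N-\frac{\mathsf N+1}2-\frac H{32}\ge\frac H{32}-\frac12.
$$

**Fast departures create drift.** Between two successive fast departures from $x_i$, the particle departs from $y_i$. It reads time backward, so monotonicity gives $\varrho\eta_t(x_i)\ge\theta$ at that departure too. This pairing loses at most one departure at each of the $2n-1$ levels.

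The times $t<\varrho$ account for at most $\lceil\varrho\rceil/\varrho\le5/4$ departures in expectation. Lemma 6.1 and $H\ge2^{15}$ now give
$$
\mathsf D\ge2^{-9}\theta\left(\frac H{32}-2n-1\right)\ge2^{-15}\theta H.
$$
Finally, (13) yields
$$
\mathsf e\ge2^{-19}\theta\sqrt H\ge2^{-27}\min\left\{1,\frac{\varrho H^{3/2}}{pT}\right\}.
$$
Multiplying by $H$ proves Theorem 3.2. ∎

## 7. Discussion

Up to logarithms, off-policy TD learning is minimax optimal for $\varepsilon\lesssim1$ with a common schedule and for $\varepsilon\lesssim\sqrt H$ with statewise schedules. Unless the hitting-time term dominates, neither range can be enlarged.

The two thresholds have different causes. A common step lets a frequently visited state overreact to a rare transition, which creates a bias of order $\varrho\eta H^2$, up to logarithms. Balancing the steps removes this effect. It leaves a small drift that accumulates over $H$ value increments of size $\sqrt H$.

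Our lower bounds concern deterministic schedules, and Theorem 3.2 also uses monotonicity. They do not cover steps that react to the observed trajectory, such as functions of running visit counts. Whether the exponent $5/2$ persists for those rules remains open.

## Appendix A. Proof of Corollary 3.4

For estimates in $[0,H]^d$, accuracy $\varepsilon/2$ with failure probability $\varepsilon/(2H)$ gives expected error at most $\varepsilon$. Conversely, expected error at most $\varepsilon$ gives accuracy $4\varepsilon$ with probability at least $3/4$. Note also that $d\le1/p$ throughout the class.

**Upper bounds.** Theorem 3.3 gives the bound on $T_{\rm state}$. Equation (1) gives the bound on $T_{\rm com}$, since $\varrho H^2/p\le\varrho H^3/(p\varepsilon)$.

For $T_{\rm all}$, retain transition $t$ with probability $W_t/\varrho$. Along the infinite trajectory, the first $N$ retained transitions from each state are independent samples from the target kernel. The occupancy estimate quoted after Theorem 3.3 and a Chernoff bound show that $\widetilde O(\varrho N/p+\mathsf h)$ transitions supply them with high probability.

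The policy evaluation theorem of Li et al. (2024b) states that, for known rewards and every $\varepsilon\le H$, the plug-in estimate is $\varepsilon$-accurate with probability $1-\delta$ once
$$
N\ge CH^3\varepsilon^{-2}\log\bigl(d\log(eH)/\delta\bigr).
$$
Using empirical mean rewards adds an error $\widetilde O(H/\sqrt N)$, by Hoeffding's inequality. Hence $T_{\rm all}=\widetilde O(N_\star)$.

**Lower bounds.** Peng (2026a, Theorems 8.2 and 8.3) proves that accuracy $\varepsilon'$ with probability $3/4$ requires $\Omega(\varrho H^3/(p\varepsilon'^2)+\mathsf h)$ transitions. The hypotheses are $H\ge64$, $p\le1/4$, $\varrho\ge2$, $\mathsf h\ge2/p$ and $\varepsilon'\le1$. All models in that construction share the same $\mu$, so knowing $\mu$ does not help.

That proof uses $\varepsilon'\le1$ only to check the two inequalities
$$
16\varepsilon'/H^2\le1/(4H),\qquad\tfrac12(8H/9-1)>2\varepsilon'.
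$$
Both hold whenever $\varepsilon'\le H/64$. Taking $\varepsilon'=4\varepsilon$ shows that all three counts are $\Omega(N_\star)$.

Theorem 3.2 gives $T_{\rm state}\ge2^{-27}\varrho H^{5/2}/(p\varepsilon)$. For $\varepsilon\ge1$, Theorem 3.1 gives $T_{\rm com}=\widetilde\Omega(\varrho H^3/(p\varepsilon))$. For $\varepsilon<1$, this term is already dominated by $N_\star$. Both constructions lie in the class, which completes the proof. ∎
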